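# THE BIAS OF THE BAYES ENVELOPE DETERMINES THE COST OF LEARNING

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Consider a decision problem with $m$ states, an arbitrary set of decisions, a bounded loss and Bayes envelope $\phi$. If $E^N$ is the vector of counts of $N$ independent states with distribution $x$, then

$$J^N=\max_x\,[\,N\phi(x)-\mathcal E\phi(E^N)\,]$$

measures the optimism of the best decision in hindsight. Its definition involves no strategy, and Hannan used it as a lower bound for regret. This paper shows that it is also an upper bound, apart from a power of $\log mN$, in every such problem, provided the states are independent and identically distributed or arrive in random order.

Sections 2–6 lead to Theorem 3. An arbitrary collection of $N$ states is shuffled, and a decision about the last must be based on the others. The minimax regret lies between $J^N/N$ and $O(\log^8 mN)\,J^N/N$, up to a remainder of $1/N$ times the range of the loss. No convexity, uniform convergence or margin condition is assumed.

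Section 7 draws the consequences for minimax excess risk, for Hannan's semi-dynamic game, and for regret against a player who knows $E^N$ in advance. Section 8 shows that some dependence on $m$ is unavoidable.

## §1. INTRODUCTION

The appendix of Hannan's paper [8] concerns an opponent who repeats a fixed, unknown mixed strategy $x$. Two quantities are estimated there: the excess of the decision-maker's loss over $N\phi(x)$, and the excess of $N\phi(x)$ over $\mathcal E\phi(E^N)$. The first is the cost of learning, and the second is the bias of a statistic. Both receive a bound of order $(mN)^{1/2}$, as does the advantage of knowing $E^N$ beforehand ([8], Theorem 1). In a particular game all three may be far smaller. The question treated here is whether the bias controls the others game by game.

In binary classification both the cost and the bias are governed by uniform convergence [15]. For a general loss, uniform convergence is not necessary for learning. Shalev-Shwartz, Shamir, Srebro and Sridharan [12] characterized learnability by the existence of a stable rule that nearly minimizes empirical risk. They also showed, with a polynomial loss in rate, that learnability forces the bias to vanish. The harder direction is the converse, in which a good rule must be produced from a statement about optimal values alone.

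The obvious rule fails. Let $m\ge 2N$ be even, and let the decision-maker either pay $1/N$, or name half of the states and pay $1$ if the true state is not among them. Then $J^N\le 1$. Yet a Bayes response to any sample of size $N$ names a half, and so has risk $1/2$ against the uniform distribution.

Abernethy, Agarwal, Bartlett and Rakhlin [1] studied $J^N$ as a gap in Jensen's inequality. The closest earlier result is that of Frongillo, Luo, Mehta and Schneider [7], who attain regret $O(m\log N)\,J^N$. Their strategy is explicit, does not depend on the loss, and allows any order of the states. Its guarantee is trivial once $m\ge N$, which is the usual situation in statistical learning.

Here the factor $m$ is replaced by a power of $\log m$. The strategies are obtained from the min-max theorem, and the exponent 8 is not claimed to be best. Nothing is asserted about states in adversarial order.

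The proof repeatedly replaces a piece of advice by another that is almost as useful and carries half as much information. Several of its devices have antecedents. The concentration condition of Section 3 is a form of entropic independence [2], and Lemma 3 is in the spirit of Austin's decompositions [3]. The choice of a sample size by the chain rule is familiar from correlation rounding [11]. The questions of Section 4 adapt the method of Kleitman and Winston [10], and the matched draws are akin to posterior matching [13].

# PART I. THE COMPARISON

## §2. THE COMPONENT GAME

The notation follows [8]. States $\epsilon$ are basis vectors of $m$-space, and $E^n=\epsilon^1+\dots+\epsilon^n$. The randomized decisions of player II form a compact convex set $S$ of loss vectors. The envelope

$$\phi(w)=\min_{s\in S} ws$$

is concave and positively homogeneous. Translating $S$ changes no regret, so it is assumed that $\min_S s_i=0$ for each $i$. With $|B|=\max_{s,i}s_i$ and $\|w\|=\sum|w_i|$,

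$$|\phi(w)-\phi(w')|\le |B|\,\|w-w'\|.$$

For independent states with distribution $x$, put

$$g_n(x)=n\phi(x)-\mathcal E\phi(E^n),\qquad J^n=\max_x g_n(x),$$

$$e_n=\min_{s(\cdot)}\max_x\,[\,\mathcal E\,x\,s(\epsilon^1,\dots,\epsilon^n)-\phi(x)\,].$$

Thus $e_n$ is the minimax excess risk from $n$ observations. For a fixed collection of states in uniformly random order, put

$$C^N=\min_{s(\cdot)}\max_{E^N}\,[\,N\,\mathcal E\,\epsilon^N s(\epsilon^1,\dots,\epsilon^{N-1})-\phi(E^N)\,].$$

By the min-max theorem, $J^1$ equals the single-game minimax regret $D=\min_s\max_i s_i$. The trivial case $D=0$ is excluded, so that $m\ge2$. Independent states are in random order given $E^N$. Since $xs\ge\phi(x)\ge\mathcal E\phi(E^N/N)$, it follows that

$$\max(J^N,\;Ne_{N-1})\le C^N\le ND. \tag{1}$$

Equations are numbered afresh in each section. All random variables take finitely many values. Relative entropy KL and mutual information $I$ are in natural units. If $Y$ is a function of $V$ with $\|Y\|\le1$, Pinsker's inequality gives

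$$\phi(\mathcal EY)\le \mathcal E\phi(\mathcal E[Y|Z])+|B|\sqrt{2I(Z;V)}. \tag{2}$$

Two properties of $J^N$ are needed.

**LEMMA 1.** *If $k\le N$, then $J^k\le 14J^N$.*

PROOF. Let generation 1 consist of $N$ independent states with distribution $x$. Let each later generation be $N$ draws with replacement from the one before. The empirical distribution $x^t$ of generation $t$ satisfies

$$\mathcal E\phi(x^t)\ge\phi(x)-tJ^N/N.$$

Let $A_t$ count the ancestors of generation $t$ in generation 1. Given the genealogy, $x^t$ is a weighted mean of $A_t$ independent states, so its expected $\phi$ is at most $\phi(x)$. If $A_t\le k$, averaging over permutations of $k$ independent states improves this bound to $\mathcal E\phi(E^k/k)$. Hence

$$P(A_t\le k)\,g_k(x)/k\le tJ^N/N.$$

Any $a$ individuals have on average $N[1-(1-1/N)^a]\le a-a(a-1)/3N$ distinct parents. Thus $b_t=\mathcal EA_t-1$ satisfies $b_{t+1}\le b_t-b_t^2/3N$, and so $b_t\le 3N/t$. For $t=\lceil 6N/k\rceil\le 7N/k$, Markov's inequality gives $P(A_t\le k)\ge 1/2$. ∎

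For $w\ge0$ with $\|w\|\le1$, a *draw from* $w$ is state $i$ with probability $w_i$, and otherwise the zero vector, called a blank.

**LEMMA 2.** *Let $\hat w$ be the mean of $n\le N$ independent draws from $w$, and let $j=14J^N/n$. For any vector $b\ge0$ and number $\beta\ge0$,*

$$\phi(b+\beta w)\le\mathcal E\phi(b+\beta\hat w)+(\|b\|+\beta)\,j.$$

PROOF. By homogeneity assume $\|b\|+\beta=1$. Replace each draw, independently with probability $\|b\|$, by a draw from $b/\|b\|$. This gives $n$ independent draws from $y=b+\beta w$. Their mean $\hat y$ has expectation $b+\beta\hat w$ given the original draws, so $\mathcal E\phi(\hat y)\le\mathcal E\phi(b+\beta\hat w)$.

Given that $k$ of the new draws are not blank, Lemma 1 shows that $\phi(n\hat y)$ has expectation at least $k\phi(y/\|y\|)-14J^N$. Since $\mathcal Ek=n\|y\|$, the lemma follows. The case $y=0$ is trivial. ∎

For the rest of Part I, fix $N$ and $0<\eta\le1$, and put

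$$\ell=\lceil 3\log_2(2mN/\eta)\rceil\ge6,\qquad \theta=2^{-\ell}\le(\eta/2mN)^3. \tag{3}$$

## §3. REDUCTION TO CONCENTRATED PRIORS

Let $x$ be a random probability vector with mean $p$. It will be called *$r$-concentrated* if every $U$ jointly distributed with it satisfies

$$r\,\mathcal E\,\mathrm{KL}(\mathcal E[x|U]\,\|\,p)\le I(U;x). \tag{1}$$

The expectation on the left is $I(U;\epsilon)$, where $\epsilon$ is a fresh draw from $x$. Let $\omega_r$ be the supremum of $\phi(p)-\mathcal E\phi(x)$ over all $r$-concentrated $x$.

**LEMMA 3.** *For any random $x$ with mean $p$ there is a $U$ such that $I(U;x)\le r\,\mathcal E\,\mathrm{KL}(x\|p)$ and $x$ is $r$-concentrated given each value of $U$.*

PROOF. Choose $U$ to maximize $rI(U;\epsilon)-I(U;x)$. This criterion is the mean of a continuous function of the conditional law of $x$. By Carathéodory's theorem, it is maximized by some $U$ with finitely many values.

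The maximum is nonnegative, so $I(U;x)\le rI(U;\epsilon)\le rI(x;\epsilon)$, which is the asserted bound. If (1) failed given some value of $U$, then refining $U$ at that value would increase the criterion, by the chain rule. ∎

**THEOREM 1.** *If $r$ is a positive integer with $6\ell r\le N$, then $C^N/N\le 3\ell\,\omega_r+\theta|B|$.*

PROOF. By the min-max theorem it suffices to bound the Bayes regret for an arbitrary prior on $E^N$. Variables $Z_t$ and nonrandom integers $k_t$ will be constructed. Write $W_t=(\epsilon^1,\dots,\epsilon^{k_t})$ and

$$v_t=\mathcal E\phi(\mathcal E[\epsilon^N|Z_t,W_t]),\qquad h_t=I(Z_t;\epsilon^1,\dots,\epsilon^N\,|\,W_t).$$

Each $Z_t$ will be a function of $E^N$, $W_t$ and independent randomization. The states after the $k_t$-th are therefore exchangeable given $(Z_t,W_t)$. Begin with $Z_0=E^N$ and $k_0=k_1=0$, so that $v_0=\mathcal E\phi(E^N/N)$.

For $t\ge1$ the chain rule gives

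$$\sum_{k=k_t}^{k_t+2r-1}I(Z_t;\epsilon^{k+1}\,|\,\epsilon^1,\dots,\epsilon^k)\le h_t.$$

Let $k_{t+1}$ be the index of a smallest term. By exchangeability,

$$I(Z_t;\epsilon^N|W_{t+1})\le h_t/2r. \tag{2}$$

For $t=0$ the left side is at most $\ln m$.

Given each value of $W_{t+1}$, apply Lemma 3 to $x=\mathcal E[\epsilon^N|Z_t,W_{t+1}]$. Let $Z_{t+1}$ be the resulting $U$, generated from $(x,W_{t+1})$ with fresh randomization. Then $\mathcal E[\epsilon^N|Z_{t+1},W_{t+1}]=\mathcal E[x|Z_{t+1},W_{t+1}]$, and hence

$$v_{t+1}\le\mathcal E\phi(x)+\omega_r\le v_t+\omega_r.$$

Moreover, $h_{t+1}\le I(Z_{t+1};x|W_{t+1})$, which is at most $r$ times the left side of (2). Thus $h_1\le r\ln m$, and $h_{t+1}\le h_t/2$ for $t\ge1$.

Stop at $T=3\ell$. Fewer than $N$ states have been used, and $2h_T\le4\theta^3r\ln m\le\theta^2$. Applying (2.2) conditionally on $W_T$ gives

$$\mathcal E\phi(\mathcal E[\epsilon^N|W_T])\le v_0+T\omega_r+\theta|B|.$$

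The left side is the expected loss of the Bayes decision based on $W_T$. ∎

## §4. A RANDOM TRANSCRIPT AND ITS RISK

It remains to bound $\omega_r$ in terms of $J^N$. In this section and the next, $n$ is a positive integer and

$$q=6\cdot10^4\,\ell^3n,\qquad r=100\,\ell q\le N,\qquad j=14J^N/n. \tag{1}$$

Let $x$ be $r$-concentrated with mean $p$, and suppose that every $x_i\ge\theta/m$. Given $x$, let $\xi=(\xi_1,\dots,\xi_q)$ be independent draws from $x/2$, and let $Y$ be their mean.

A *message* is any $Z$ jointly distributed with $(x,\xi)$. Its risk and its size are

$$v(Z)=\mathcal E\phi(\mathcal E[Y|Z]),\qquad h(Z)=I(Z;x,\xi).$$

From any message $Z$, a new message $\mathcal T$ will be made, with nearly the same risk and at most half the size.

The message $\mathcal T$ is a transcript with two kinds of entries. A *draw* is produced from $Z$, the earlier entries and fresh randomization. An *answer* is the truthful reply to a question $(k,i)$, which asks whether $\xi_k$ is state $i$. The earlier entries always determine which draw or question comes next.

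When the part $\tau$ of the transcript has been written, put

$$a=\mathcal E[Y|\tau],\qquad u=\mathcal E[Y|Z,\tau].$$

Both are martingales, $\mathcal E[u|\tau]=a$, and a draw leaves $u$ unchanged.

A question $(k,i)$ is *open* until it has been asked or some question about $\xi_k$ has been answered yes. Define

$$a_i^\circ=\frac1q\sum_{k:\,(k,i)\text{ open}}P(\xi_k=i\,|\,\tau),$$

and define $u^\circ$ in the same way, conditioning on $(Z,\tau)$. The answers to all other questions are determined by $\tau$, so $u-a=u^\circ-a^\circ$.

To *settle* the transcript is to ask the first open question for which

$$P(\xi_k=i\,|\,\tau)\notin[\,p_i/8,\;4p_i\,], \tag{2}$$

and to repeat this, with the updated $\tau$, until no such question remains.

The construction proceeds in stages. It carries a nonrandom number $\delta$ and a vector $c$ determined by the transcript. Initially $\delta=\theta$ and $c=p/2$. While $\delta<1$, put $\lambda=\min(1/32,\;1/\delta-1)$ and perform the following stage.

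(a) Write $n$ independent draws from $u$. Call their mean $\hat u$.

(b) Do the following $n$ times: settle the transcript, and then write a *matched draw* from
$$\tfrac12[\,c+\lambda(u-a)\,]=\tfrac12(c-\lambda a^\circ)+\tfrac12\lambda u^\circ, \tag{3}$$
using the current $u$ and $a$. Let $\hat c$ be the mean of these draws, and $\tilde a$ the mean of the $n$ values of $a$ used.

(c) Replace $\delta$ by $(1+\lambda)\delta$, and $c$ by $(c+\lambda\tilde a)/(1+\lambda)$.

There are at most $23\ell$ stages.

It must be checked that (3) is a legitimate law. Suppose that $o_i$ questions about state $i$ are open. The transcript is settled, so $a_i^\circ\le4p_io_i/q$. The vector $c$ is an average of $p/2$ and of values of $a$ at earlier settled times. The same questions were open at those times, so $c_i\ge p_io_i/8q$. Therefore $c\ge\lambda a^\circ$, and (3) is nonnegative with total mass at most 1.

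The purpose of (3) is that a matched draw has law exactly $c/2$ given the transcript alone, although it is biased when $Z$ is also known.

**LEMMA 4.** $v(\mathcal T)\le v(Z)+69\,\ell j+\theta|B|$.

PROOF. Let $\mathcal G$ consist of $Z$ and the transcript at the start of a stage. Let $y=(1-\delta)u+\delta c$ at that time, and let $y'$ be the same expression at the end of the stage. Lemma 2, applied given $\mathcal G$, yields

$$\mathcal E\phi(y)\le\mathcal E\phi((1-\delta)\hat u+\delta c)+j.$$

Now condition only on the transcript at the end of (a). The matched draws are then independent draws from $c/2$, and a second use of Lemma 2 gives

$$\mathcal E\phi(y)\le\mathcal E\phi((1-\delta)\hat u+2\delta\hat c)+3j.$$

By (3) and the martingale property of $u$, the last argument of $\phi$ has expectation $y+d$ given $\mathcal G$, where

$$d=\lambda\delta\,(u-\mathcal E[\tilde a|\mathcal G]).$$

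Concavity therefore gives $\mathcal E\phi(y)\le\mathcal E\phi(y+d)+3j$. On the other hand, (c) gives $\mathcal E[y'|\mathcal G]=y-d$. Two more uses of concavity show that

$$\mathcal E\phi(y')\le\mathcal E\phi(y-d)\le2\mathcal E\phi(y)-\mathcal E\phi(y+d)\le\mathcal E\phi(y)+3j.$$

Before the first stage, a decision Bayes against $u$ shows that $\mathcal E\phi(y)\le v(Z)+\theta|B|$. After the last stage, $y=c$. This is an average, with nonrandom weights, of conditional expectations of $Y$ given initial parts of $\mathcal T$. Each of them has expected $\phi$ at least $v(\mathcal T)$, so $\mathcal E\phi(c)\ge v(\mathcal T)$. Summing over the stages proves the lemma. ∎

## §5. THE SIZE OF THE TRANSCRIPT

**LEMMA 5.** *Every message $U$ satisfies $\sum_k I(U;\xi_k)\le4\ell\,h(U)$.*

PROOF. Let $P_k$ be the law of $\xi_k$ given $U$. Let $M$ and $P_0$ be the laws of draws from $\mathcal E[x|U]/2$ and from $p/2$. By convexity of KL and the conditional independence of the $\xi_k$,

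$$\sum_k\mathcal E\,\mathrm{KL}(P_k\|M)\le\sum_kI(U;\xi_k|x)\le I(U;\xi|x).$$

By concentration, $q\,\mathcal E\,\mathrm{KL}(M\|P_0)\le I(U;x)$.

The Hellinger distance $\rho$, defined by $\rho^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, satisfies $\rho^2\le\mathrm{KL}$. Its triangle inequality now gives

$$\sum_k\mathcal E\rho^2(P_k,P_0)\le2h(U).$$

Finally, $t\ln t-t+1\le(2+\ln^+t)(\sqrt t-1)^2$ for all $t\ge0$, as may be checked by differentiating in $\sqrt t$ (cf. [4]). Every value has $P_0$-probability at least $\theta/2m$. Hence

$$\mathrm{KL}(P_k\|P_0)\le[\,2+\ln(2m/\theta)\,]\,\rho^2(P_k,P_0)\le2\ell\rho^2(P_k,P_0).\qquad∎$$

An answer changes the conditional probabilities in (4.2), and so may provoke further questions. The main point of the next proof is that concentration keeps this chain reaction small.

**LEMMA 6.** $h(\mathcal T)\le h(Z)/2$.

PROOF. For each entry, let $\tau$ denote the part of the transcript preceding it. Let $\Delta$ be the sum over all draws of $I(\text{draw};Z|\tau)$. Let $H$ be the expected sum, over the questions asked, of the entropy of the answer given $\tau$.

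A draw is independent of $(x,\xi)$ given $(Z,\tau)$, and an answer is a function of $(\xi,\tau)$. The chain rule therefore gives

$$h(\mathcal T)\le I(\mathcal T;x,\xi,Z)=\Delta+H,\qquad h(Z,\mathcal T)\le h(Z)+H. \tag{1}$$

*The answers.* At the moment when $(k,i)$ is asked, let $F$ be the set of states already excluded for $\xi_k$. Put

$$\alpha=P(\xi_k=i|\tau),\qquad \pi=\frac{x_i}{2-x(F)},\qquad \beta=\mathcal E[\pi|\tau],\qquad b=\mathcal E[x_i|\tau].$$

Thus $b/2\le\beta\le b$. Let $d_1=|\sqrt\alpha-\sqrt\beta|$, $d_2=|\sqrt b-\sqrt{p_i}|$ and $d=d_1+d_2$. Then

$$\sqrt{p_i/2}-d\le\sqrt\alpha\le\sqrt{p_i}+d.$$

Together with (4.2), this forces $p_i\le8d^2$, and hence $\alpha\le15d^2$. The entropy of the answer is at most $\alpha\ln(1/p_i)+p_i\le\ell(\alpha+p_i)$. Summing over the questions asked,

$$H\le46\,\ell\;\mathcal E\sum(d_1^2+d_2^2). \tag{2}$$

To bound the first sum, introduce a second law $Q$. Under $Q$, the triple $(x,\xi,Z)$ has its true law, and the questions are selected and answered by the same rules. Each draw, however, is generated from its true conditional law given $\tau$ alone. On transcripts of true probability zero the rules may be extended arbitrarily.

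The relative entropy of the true joint law with respect to $Q$ is $\Delta$. That of the corresponding laws of $(x,\mathcal T)$ is therefore at most $\Delta$.

Under $Q$, the probability of $\tau$ given $(x,\xi)$ is a function of $\tau$ times the indicator that $\xi$ agrees with the answers. Hence $Q(\xi_k=i\,|\,x,\tau)=\pi$. Expand the relative entropy for $(x,\mathcal T)$ by the chain rule, retain only the answers, and use $\rho^2\le\mathrm{KL}$. This gives

$$\mathcal E\sum\Big(\sqrt{P(\xi_k=i\,|\,x,\tau)}-\sqrt\pi\Big)^2\le\Delta.$$

Since $(\sqrt s-\sqrt t)^2$ is jointly convex, it follows that $\mathcal E\sum d_1^2\le\Delta$.

For the second sum, note that each question is asked at most once, and that $b$ is the expectation of $\mathcal E[x_i|\mathcal T]$ given $\tau$. Convexity, concentration and (1) give

$$\mathcal E\sum d_2^2\le q\,\mathcal E\rho^2(\mathcal E[x|\mathcal T],p)\le\frac qr\,I(\mathcal T;x)\le\frac{\Delta+H}{100\,\ell}.$$

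Substitution in (2) gives $H\le46\ell\Delta+(\Delta+H)/2$, and so

$$\Delta+H\le93\,\ell\Delta. \tag{3}$$

*The draws.* Choose $k$ uniformly, and generate $\xi'$ from the law of $\xi_k$ given $(Z,\tau)$. Every draw can be produced from $(\tau,k,\xi')$ with no further use of $Z$.

In step (a), write $\xi'$ itself. In step (b), toss a fair coin. On heads, write a draw from $c-\lambda a^\circ$. On tails, write $\xi'$ with probability $\lambda$ if $(k,\xi')$ is an open question, and write a blank in all other cases. This realizes (4.3).

By data processing, Lemma 5 and (1), each term of $\Delta$ is therefore at most

$$\frac1q\sum_kI(Z;\xi_k|\tau)\le\frac1q\sum_kI(Z,\mathcal T;\xi_k)\le\frac{4\ell}q\,(h(Z)+H).$$

There are at most $46\ell n$ draws. From (3) and (4.1),

$$\Delta+H\le\frac{93\cdot184\,\ell^3n}{q}\,(h(Z)+H)\le\tfrac13\,(h(Z)+\Delta+H).$$

Thus $\Delta+H\le h(Z)/2$, and (1) completes the proof. ∎

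## §6. BOUNDS FOR $\omega_r$ AND $C^N$

**THEOREM 2.** *Under (4.1), $\omega_r\le414\,\ell^2j+7\ell\theta|B|$.*

PROOF. Let $x$ be $r$-concentrated, and mix it with the uniform distribution, giving the latter weight $\theta$. This preserves concentration, by convexity of KL. It ensures that $x_i\ge\theta/m$, and changes $\phi(p)-\mathcal E\phi(x)$ by at most $4\theta|B|$.

Start from the message $\xi$, for which $v(\xi)=\mathcal E\phi(Y)\le\mathcal E\phi(x)/2$ and $h(\xi)\le qm$. Apply the construction $3\ell$ times in succession, each transcript serving as the next message. By Lemma 6, the final message has $2h\le2qm\theta^3\le\theta^2$. Lemma 4 and (2.2) then give

$$\phi(p)/2\le\mathcal E\phi(x)/2+3\ell\,(69\ell j+\theta|B|)+\theta|B|.$$

The theorem follows, since $6\ell+6\le7\ell$. ∎

From now on $K$ denotes an absolute constant, not always the same one.

**THEOREM 3.** *For every game with $m$ states, every $N$ and every $0<\eta\le1$,*

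$$J^N\le C^N\le K\ell^8J^N+\eta|B|,\qquad \ell=\lceil3\log_2(2mN/\eta)\rceil.$$

*If $\eta=D/|B|$, the term $\eta|B|$ may be omitted.*

PROOF. The lower bound is (2.1). Let $n=\lfloor N/(3.6\cdot10^7\ell^5)\rfloor$. If $n=0$, then $C^N\le ND\le14NJ^N\le K\ell^5J^N$.

Otherwise the $r$ of (4.1) satisfies $6\ell r\le N$. Theorems 1 and 2 give

$$C^N\le1242\,\ell^3\cdot14J^N\,\frac Nn+22\,\ell^2N\theta|B|.$$

Here $N/n\le K\ell^5$ and $22\ell^2N\theta\le N^2\theta\le\eta$. The last assertion follows from $D=J^1\le14J^N$. ∎

# PART II. CONSEQUENCES AND LIMITS

## §7. SEMI-DYNAMIC GAMES; RANDOM ORDER

In Theorems 4 and 5, $\ell$ is formed with $\eta=D/|B|$. Let $R^N$ be the minimax regret of the semi-dynamic game,

$$R^N=\min_{s^1,\dots,s^N}\max_x\Big[\,\mathcal E\sum_1^N\epsilon^ks^k(\epsilon^1,\dots,\epsilon^{k-1})-N\phi(x)\Big].$$

**THEOREM 4.** *For every game and every $N$,*

$$Ne_{N-1}\le K\ell^8J^N,\qquad J^N\le6\sum_{n<N}e_n,$$

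*and*

$$\frac{J^N}{2\log_22N}\le R^N\le K\ell^9J^N.$$

PROOF. The first inequality follows from (2.1) and Theorem 3. Summing it with the help of Lemma 1 gives $R^N\le\sum_{n<N}e_n\le K\ell^9J^N$.

For the lower bounds, draw $N$ states from $x$, and take $x'=E^N/N$ as the unknown distribution. A sample of size $n\le N$ from $x'$ can be generated from $\epsilon^1,\dots,\epsilon^n$: choose $n$ indices with replacement, and assign $\epsilon^1,\epsilon^2,\dots$ to the distinct indices in order of appearance.

Given these $n$ states, $x'$ has mean $(E^n+(N-n)x)/N$. By superadditivity of $\phi$,

$$Ne_n\ge\mathcal E\phi(E^n+(N-n)x)-\mathcal E\phi(E^N)\ge g_N(x)-g_n(x).$$

With $N_0=N$ and $N_{t+1}=\lfloor N_t/2\rfloor$, this telescopes to

$$J^N\le\sum_{t:\,N_t\ge1}N_t\,e_{N_{t+1}}. \tag{1}$$

The last term is $e_0$. Since $e_n$ is nonincreasing, each other term is at most six times the sum of $e_n$ over $N_{t+2}<n\le N_{t+1}$. This proves the second inequality.

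Every play contributes nonnegatively to the criterion defining $R^N$. Averaging the first $k$ decisions of an optimal strategy therefore gives $ke_{k-1}\le R^N$ for $k\le N$. Thus (1) has at most $\log_22N$ terms, each at most $2R^N$. ∎

In particular, a bound of order $n^{-\alpha}$, with $0<\alpha\le1$, holds for the minimax excess risk if and only if it holds for the bias $J^n/n$, up to logarithmic factors.

Hannan also considered a more demanding standard than $\phi(E^N)$. This is the recursive envelope $\phi^N(E^N)\le\phi(E^N)$, the least total loss that a player who is told $E^N$ can guarantee over all orders.

**THEOREM 5.** *There is a strategy, not depending on $N$, such that for every collection $E^N$ presented in random order,*

$$\mathcal E\sum_1^N\epsilon^ks^k-\phi^N(E^N)\le K\ell^9J^N.$$

*For every strategy, some $E^N$ makes the left side at least $J^N$, even with $\phi$ in place of $\phi^N$.*

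PROOF. At play $k$ use a rule attaining $C^k$. The first $k$ states are in random order given $E^k$, so the expected total loss is at most

$$\sum_1^N\mathcal E\phi(E^k/k)+\sum_1^NC^k/k.$$

The second sum is at most $K\ell^9J^N$, by Theorem 3 and Lemma 1. The first is at most $\phi^N(E^N)$, which is (3.15) of [8]. Indeed, when $k$ shuffled states remain, even the informed player has expected loss at least $\mathcal E\phi(E^k/k)$.

The lower bound follows by averaging over independent states with a distribution attaining $J^N$. ∎

**EXAMPLE 1. CONVEX LOSSES.** Let the decisions $z$ form a compact convex set $\Omega$ of any finite dimension. Let the loss $f_i(z)$ in state $i$ be convex and differentiable, with gradients in a set $V$. With independent fair signs, put

$$L^N=\sup_{v_1,\dots,v_N\in V}\mathcal E\max_{z\in\Omega}\sum_1^N\pm\langle v_k,z\rangle.$$

Let $z^*$ be Bayes against $x$, and put $v_i=\nabla f_i(z^*)$ and $\bar v=\sum x_iv_i$. Since $\langle\bar v,z^*-z\rangle\le0$ on $\Omega$,

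$$f_i(z^*)-f_i(z)\le\langle v_i-\bar v,\,z^*-z\rangle.$$

Summing over the sample and symmetrizing gives $J^N\le2L^N$; this linearization is also used in [6]. Theorem 3 with $\eta=1$ now gives

$$e_{N-1}\le[\,K\log^8(2mN)\,L^N+|B|\,]/N.$$

Thus the Rademacher average of the *linear* losses bounds the excess risk in every geometry. The corresponding bound for the Bayes response contains the dimension [6], while the bound for mirror descent is governed by martingales in place of independent signs [14].

## §8. THE ROLE OF THE NUMBER OF STATES

The factor in Theorem 3 cannot be replaced by any power of $\log N$ alone. The proof uses the following result of Januszkiewicz and Świątkowski [9], stated here for the graph of their flag-no-square pseudomanifolds. Such complexes were brought into learning theory in [5].

*For each $N\ge2$ there is a finite graph with no induced 4-cycle, whose largest cliques have $N$ vertices, and in which each clique of $N-1$ vertices lies in exactly two largest cliques.*

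**THEOREM 6.** *For each $N\ge2$ there is a finite game with $|B|=1$ such that*

$$J^N/N\le K(\ln N/N)^{1/3},$$

*while $C^N/N\ge1/2$ and $e_n\ge1/4$ for all $n\le N/4$.*

PROOF. Take the vertices of the graph as states and its cliques as decisions. The loss is 1 if the state lies outside the clique, and 0 otherwise.

Present a uniformly chosen largest clique in random order, so that $\phi(E^N)=0$. Given the first $N-1$ states, the last is equally likely to be either of two nonadjacent vertices. Hence $C^N\ge N/2$.

A rule for $n$ independent observations can be run on the states at $n$ independent uniform positions. This is possible unless position $N$ is among them. Hence $C^N/N\le e_n+n/N$, which gives the bound on $e_n$.

To bound $J^N$, fix $x$ and an integer $t\ge1$. Let $\Gamma(v)$ consist of $v$ and its neighbors, and let $F$ be a clique of sampled vertices. Start with $A$ equal to the set of all vertices. While some $v\in F$ has $x(A\setminus\Gamma(v))>1/t$, replace $A$ by $A\cap\Gamma(v)$. This stops within $t$ steps, and then

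$$F\subset A'=\{v\in A:\;x(A\setminus\Gamma(v))\le1/t\}.$$

Either $A'$ is a clique, or it contains two nonadjacent vertices. In the latter case their common neighbors have mass at least $x(A)-2/t$, and they form a clique because there is no induced 4-cycle. In both cases $x(A')\le1-\phi(x)+2/t$.

The set $A'$ is determined by at most $t$ sample positions, and the remaining states are independent of those. Hoeffding's inequality, applied to the at most $(N+1)^t$ choices of positions, gives

$$\frac{J^N}N\le\frac2t+\frac tN+\sqrt{\frac{t\ln(N+1)}{2N}}.$$

The choice $t=\lceil(N/\ln N)^{1/3}\rceil$ completes the proof. ∎
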